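\documentclass{svproc}
\usepackage{url}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}
\mainmatter
\title{On the Load of Fair Voting Consensus Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Load of Fair Voting Consensus Protocols}
\institute{}
\maketitle

\begin{abstract}
The fair voting scheme of M\"uller, Penzkofer, Camargo and Saa samples nodes in proportion to their weight, and so floods the heaviest nodes with queries. We ask how much of this load is unavoidable. We let each node use its own sampling distribution, and call a protocol fair if the influence of every node on the weighted mean opinion equals its weight. All honest nodes must agree despite a static adversary of weight $q<1/3$, in a synchronous network with common randomness and without signatures. If the $N$ weights follow a Zipf law with exponent $s$, the least possible number of messages between the busiest honest node and the other honest nodes is $O(\log N)$ for $s<1$, $N^{2q+o(1)}$ for $s=1$, and $\Theta(N)$ for $s>1$. The lower bounds hold for every protocol in this model, fair or not. The upper bounds are attained by fair versions of the fast probabilistic consensus (FPC) that change only its sampling and its parameters, except that for $s=1$ and $q>1/4$ nodes also skip rounds. For arbitrary weights we characterize when a fair and secure FPC, with a fixed threshold range and a quorum of at least logarithmic size, can have polylogarithmic load.
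\end{abstract}

\section{Introduction}
\subsection{Preliminaries}
In a voting consensus protocol, each node repeatedly asks a few random nodes for their opinions and updates its own. With equal weights the work is evenly shared, since a node answers about as many queries as it sends. The fast probabilistic consensus (FPC) of Popov and Buchanan \cite{fpc} keeps this property and tolerates a Byzantine adversary.

M\"uller, Penzkofer, Camargo and Saa \cite{fair} adapted FPC to nodes with different weights. They showed that, if all votes in a sample count equally, voting power is insensitive to splitting and merging only when nodes are sampled in proportion to their weight. They also pointed out the cost. Under a Zipf law with exponent $s=1$, the value they fit to the IOTA token distribution, the heaviest of $N$ nodes receives of order $N/\log N$ queries per round. Their remedy is to let heavy nodes gossip their opinions, which reduces the load to $O(\sqrt N)$.

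\subsection{Fairness and load}
In \cite{fair} all nodes sample from the same distribution. We drop this assumption and ask:
\begin{quote}
\emph{What is the least load of a protocol that is fair and withstands an adversary of weight $q$?}
\end{quote}
Fairness now means that the influence of a node, averaged over its listeners according to their weights, equals its own weight. A heavy node can thus be heard by a few other heavy nodes, who are in turn heard by lighter ones. The difficulty is that the adversary may own the intermediaries.

\subsection{Results}
We work in a synchronous network with common randomness, no signatures, and a static adversary of fixed weight $0<q<1/3$. For Zipf weights the answer is given by Theorem \ref{thm:zipf}:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lccc}
\hline
 & $0<s<1$ & $s=1$ & $s>1$\\
\hline
Proportional sampling \cite{fair}, per round & $N^s$ & $N/\log N$ & $N$\\
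With a gossip layer \cite{fair}, per round & $N^{s/(1+s)}$ & $\sqrt N$ & $N^{1/(1+s)}$\\
Least load without signatures, whole run & $O(\log N)$ & $N^{2q+o(1)}$ & $\Theta(N)$\\
\hline
\end{tabular}
\end{center}
The first two rows give orders of magnitude for a constant quorum size. For $s<1$, and for $s=1$ with $q<1/4$, we improve on the gossip bound by a power of $N$, with no gossip at all. For $s=1$ with $q>1/4$, and for $s>1$, no protocol in our model can reach that bound. This is no contradiction, because the gossip layer is an additional resource that carries signed messages \cite{weighted}.

At $s=1$ and $q\le 1/4$ the optimal exponent is attained by a simple rule. A node draws a candidate in proportion to weight, but if the candidate is too far away in the ranking, it counts its own opinion instead. For $1/4<q<1/3$ we use a variant in which nodes skip some rounds. The lower bound does not use fairness. So at $s=1$ the polynomial load is caused by security, and fairness does not raise the exponent.

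For other weights fairness can be expensive. Let $K$ be the largest factor by which the number of nodes needed to hold a share of the weight grows when that share is doubled. For a fixed threshold range and a quorum of at least logarithmic size, a fair and secure FPC with polylogarithmic load exists if and only if $K$ is polylogarithmic (Theorems \ref{thm:shell} and \ref{thm:necessary}).

\subsection{Outline}
Section \ref{sec:related} reviews earlier work. Section \ref{sec:model} defines the model and gives a criterion for security, and Section \ref{sec:fair} defines fairness. Section \ref{sec:weights} treats general weights. Section \ref{sec:load} contains the lower bound for all protocols, the constructions that match it, and the result for the Zipf law. Section \ref{sec:discussion} discusses limitations.

\section{Related work}\label{sec:related}
\subsection{Weighted voting consensus protocols}
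For equal weights, FPC is analyzed in \cite{fpc}. Against an adversary that may give different answers to different nodes, it works for $q<\min\{\beta,1-2\beta\}$, where $[\beta,1-\beta]$ is the range of its random threshold. Weights are introduced in \cite{fair,weighted}, and \cite{greedy} studies fairness when sampling continues until enough distinct nodes are found. These papers use one sampling distribution for all nodes. Our notion of fairness is the one behind proportionate agreement in the voter model, due to Hassin and Peleg \cite{HP}.

\subsection{Load and robustness}
Weighted Byzantine agreement is studied in \cite{GB}, and \cite{swiper} reduces weighted protocols to unweighted ones. For equal weights, bounds on the work per node include \cite{HKK,KS}, and \cite{MRW} treats the load of Byzantine quorum systems. We know of no earlier lower bound on the load that comes from the shape of the weight distribution. Ours adapts the simulation argument behind Dolev's connectivity bound \cite{dolev,FLM}.

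Our constructions use the Metropolis--Hastings device of staying put when a proposal is rejected \cite{hastings}. Their analysis uses cohesive sets \cite{morris} and is related to graph robustness \cite{LZKS}. The closest result is \cite[Theorem 4]{ZFS}: robustness equals connectivity for one-dimensional geometric graphs whose span exceeds three times their radius. Lemma \ref{lem:band} borrows the idea of that proof. We need it with weights, with deleted nodes, and for a radius so large that the ends of the graph matter.

\section{Voting consensus protocols}\label{sec:model}
\subsection{Threat model and load}
The nodes $1,\dots,N$, with $N\ge2$, have public weights $m_1\ge\dots\ge m_N>0$ that sum to $1$. We write $m(S)=\sum_{i\in S}m_i$, use interval notation for sets of consecutive nodes, and put $M(r)=m([1,r])$.

Communication proceeds in synchronous rounds over point-to-point channels. A receiver knows who sent a message, but there are no signatures. Nodes have private random numbers and access to common random numbers. Before the run, the adversary chooses a set $F$ of nodes with $m(F)\le q$, and it controls them completely. It sees everything that has happened, but not future random numbers. The set of honest nodes is denoted by $H$. Each honest node has an initial opinion in $\{0,1\}$.

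We fix a failure probability $\varepsilon\in(0,1/8]$. Implicit constants may depend on $\varepsilon$ and on other fixed parameters, but not on $N$.

\begin{definition}[Security]
A protocol is \emph{$q$-secure} if, for all $F$ with $m(F)\le q$, all initial opinions and all strategies of the adversary, the following holds with probability at least $1-\varepsilon$. All honest nodes decide on the same opinion, and some honest node held this opinion initially.
\end{definition}

\begin{definition}[Load]
Consider the expected number of messages that an honest node sends to or receives from other honest nodes during the whole run. The \emph{load} $D$ is the supremum of this number over the node, the set $F$, the initial opinions and the strategy of the adversary.
\end{definition}

Traffic with adversarial nodes is not counted, since they can flood anyone.

\subsection{FPC with individual sampling}
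Let $P$ be an $N\times N$ stochastic matrix, called the \emph{sampling matrix}, and let $0<\beta<1/2$. In round $t=1,\dots,T$, each node $i$ draws $k$ nodes independently from $P(i,\cdot)$. It queries each drawn node once, except that it needs no message to learn its own opinion. Let $\eta_i(t)$ be the mean of the $k$ opinions, counted with multiplicity, where a missing reply counts as $0$. The new opinion is
\[
s_i(t)=\begin{cases}1,&\text{if }\eta_i(t)\ge U_t,\\ 0,&\text{otherwise.}\end{cases}
\]
The thresholds are common to all nodes. The first one is a fixed number in $[\beta,1-\beta]$, and the others are independent and uniform on this interval. After round $T$ each node decides on its current opinion. We call this protocol FPC$(P)$. The fair scheme of \cite{fair} corresponds to $P(i,j)=m_j$, with both termination parameters equal to $T$.

The \emph{query rate} of $P$ is
\[
L(P)=\max_j\sum_{i\ne j}P(i,j).
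\]
In one round a node sends at most $k$ queries, and it receives on average at most $kL(P)$ from honest nodes. Two honest nodes exchange at most four messages per round. Finally, an honest node $i$ queries $j\neq i$ in the first round with probability at least $P(i,j)$. Hence
\begin{equation}\label{eq:load}
L(P)\le D\le T\min\{2k(1+L(P)),\,4N\}.
\end{equation}

\subsection{A criterion for security}
Given $F$ and $\delta>0$, define for $S\subseteq H$
\[
\Psi(S)=\{i\in H: P(i,S)\ge\beta+2\delta\}.
\]
These are the nodes that $S$ can win over when the threshold is in its favor.

\begin{lemma}\label{lem:criterion}
Let $0<\delta<1-2\beta$ and $n\ge1$. Suppose that for every $F$ with $m(F)\le q$,
\begin{enumerate}
\item[(a)] $P(i,F)\le\beta-\delta$ for all $i\in H$;
\item[(b)] for every partition $H=A\cup B$, we have $\Psi^n(A)=H$ or $\Psi^n(B)=H$.
\end{enumerate}
Then FPC$(P)$ is $q$-secure with
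\[
T=1+n\lceil\delta^{-n}\ln(2/\varepsilon)\rceil,\qquad k=\lceil (2\delta^2)^{-1}\ln(6NT/\varepsilon)\rceil .
\]
\end{lemma}
\begin{proof}
At the start of a round, let $A$ and $B$ be the sets of honest nodes with opinions $1$ and $0$. Call the round \emph{regular} if, for every honest $i$, the fraction of its draws in $F$ is less than $P(i,F)+\delta$, and the fractions in $A$ and $B$ exceed $P(i,A)-\delta$ and $P(i,B)-\delta$. By Hoeffding's inequality, all rounds are regular except with probability at most $3NTe^{-2k\delta^2}\le\varepsilon/2$.

By (a), a regular round preserves unanimity among the honest nodes. Moreover, in a regular round with $U_t\le\beta+\delta$ all nodes of $\Psi(A)$ adopt opinion $1$, and in one with $U_t\ge1-\beta-\delta$ all nodes of $\Psi(B)$ adopt opinion $0$.

Divide the rounds $2,\dots,T$ into blocks of length $n$. At the start of a block, choose one of the current sets $A,B$ whose image under $\Psi^n$ is $H$. Call the block \emph{favorable} if all its thresholds lie in the corresponding interval of length $\delta$. Given the past, this has probability at least $\delta^n$. So some block is favorable, except with probability at most $\varepsilon/2$. As $\Psi$ is monotone, a favorable block of regular rounds ends in unanimity. If the honest nodes were unanimous from the start, regular rounds keep their initial opinion. \qed
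\end{proof}

\section{Fairness}\label{sec:fair}
In \cite{fair}, the voting power of $j$ is the coefficient of its opinion in the expected result of a query. When the nodes sample differently, we average this result by weight. Without an adversary,
\[
\mathbb E\Big[\sum_i m_i\eta_i(t+1)\,\Big|\,s(t)\Big]=\sum_j v_js_j(t),\qquad v_j=\sum_i m_iP(i,j).
\]

\begin{definition}[Fairness]
The number $v_j$ is the \emph{voting power} of node $j$. The matrix $P$, and FPC$(P)$, are \emph{fair} if $v_j=m_j$ for all $j$, that is, if $mP=m$.
\end{definition}

If all rows of $P$ are equal, $v_j$ is the voting power of \cite{fair} with equally weighted votes. A rule that gives a fair matrix for every weight vector is robust to splitting and merging, since the total voting power of the parts equals that of the whole. The next observation, a version of the martingale of \cite{HP}, justifies averaging by weight and counting the draws of a node itself.

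\begin{lemma}
Suppose that there is no adversary and that all thresholds are independent and uniform on $[0,1]$. Then $\sum_i m_is_i(t)$ is a martingale for all initial opinions if and only if $P$ is fair.
\end{lemma}
\begin{proof}
Given its sample, node $i$ adopts opinion $1$ with probability $\eta_i(t+1)$. The conditional expectation of $\sum_i m_is_i(t+1)$ is therefore $\sum_jv_js_j(t)$. \qed
\end{proof}

In that setting, if $P$ is fair and the process reaches unanimity almost surely, each opinion wins with probability equal to its initial weight. One could ask for more, namely that every single listener hears $j$ with probability $m_j$. This is the scheme of \cite{fair}, and it has query rate $(N-1)m_1$.

\section{Distribution of weight}\label{sec:weights}
For $0<x\le1$, let $\kappa(x)=\min\{r:M(r)\ge x\}$ be the least number of nodes that hold weight $x$. The \emph{doubling constant} of the weights is
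\[
K=\sup_{0<x\le1}\frac{\kappa(\min\{2x,1\})}{\kappa(x)} .
\]
Equal weights have $K=2$. A large $K$ indicates that a few heavy nodes are followed by many much lighter ones, with little weight in between. We show that, up to powers, $K$ is the least query rate of a fair and secure FPC.

\begin{theorem}\label{thm:shell}
Let $0<q<\min\{\beta,1-2\beta\}$. There is an integer $a=a(q,\beta)$ such that every weight vector admits a fair matrix $P$ with
\[
L(P)\le 2K^{2a},
\]
for which FPC$(P)$ is $q$-secure with $T=O(1)$ and $k=O(\log N)$. The implicit constants do not depend on the weights.
\end{theorem}
\begin{proof}
Let $\gamma=\min\{\beta,1-2\beta\}-q$ and choose $a\ge1$ with $\alpha=2^{-a}\le\gamma/2$. Give node $j$ the real interval $I_j=(M(j-1),M(j)]$, so that $\kappa(y)=j$ exactly when $y\in I_j$. Divide $(0,1]$ into the shells $S_u=(\alpha^{u+1},\alpha^u]$, $u\ge0$.

To make one draw, node $i$ picks $X$ uniformly in $I_i$ and finds the shell $S_u$ containing it. With probability $\alpha$ it picks $Y$ uniformly in $S_{u+1}$, and otherwise it picks $Y$ uniformly in $S_0$. The drawn node is $\kappa(Y)$.

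\emph{Fairness.} If $i$ has law $m$, then $X$ is uniform on $(0,1]$. Then $Y$ lies in $S_0$ with probability $1-\alpha=|S_0|$, and in $S_{u+1}$ with probability $\alpha|S_u|=|S_{u+1}|$. So $Y$ is uniform, and $\kappa(Y)$ has law $m$.

\emph{Security.} Every row of $P$ is the sum of the same measure $\nu_j=|I_j\cap S_0|$ and a measure of mass $\alpha$. Here $\nu\le m$, and $\nu$ has mass $1-\alpha$. With $\delta=\gamma/8$ we obtain $P(i,F)\le q+\alpha\le\beta-\delta$. If $H=A\cup B$, then one of $A,B$ has $\nu$-measure at least $(1-\alpha-q)/2\ge\beta+2\delta$. Lemma \ref{lem:criterion} applies with $n=1$.

\emph{Query rate.} Let $\phi_i$ be the density of $Y$ for node $i$. It equals $1$ on $S_0$, and on $S_{u+1}$ it is at most $\alpha/|S_{u+1}|\le\alpha^{-(u+1)}$. Thus $\phi_i(y)\le1/y$ everywhere. For $j\ge2$ this gives $P(i,j)\le m_j/M(j-1)\le1/(j-1)$. Hence $P(i,j)\le2/j$ for all $j\geq 1$.

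If $y\in S_{u+1}$ and $\phi_i(y)>0$, then $I_i$ meets $S_u$. So $i\le\kappa(\alpha^u)$, where $\alpha^u<y/\alpha^2$. If $y\in S_0$, then $i\le\kappa(1)$ and $1<y/\alpha^2$. In both cases
\[
i\le\kappa(\min\{y/\alpha^2,1\})\le K^{2a}\kappa(y).
\]
At most $K^{2a}j$ nodes can therefore draw $j$, each with probability at most $2/j$. \qed
\end{proof}

\begin{theorem}\label{thm:necessary}
Let $0<q<1$. Suppose that $P$ is fair and that FPC$(P)$ is $q$-secure with $k\ge2\beta^{-2}\ln(2NT)$. Then
\[
K\le\big(2+2L(P)/\beta\big)^{\lceil4/(\beta q)\rceil}.
\]
\end{theorem}
\begin{proof}
Put $L=L(P)$ and $R=\lfloor2+2L/\beta\rfloor$, so that $R-1>2L/\beta$. Fix $r\ge1$ with $Rr\le N$, and let $W=[1,r]$. By fairness, the flows into and out of $W$ are equal:
\[
Q=\sum_{i\notin W}m_iP(i,W)=\sum_{i\in W}m_iP(i,W^c).
\]
The numbers $P(i,W)$, $i\notin W$, lie in $[0,1]$ and sum to at most $rL\le(R-1)r$. Since the weights are nonincreasing, $Q\le M(Rr)-M(r)$.

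Suppose that $Q\le\beta qM(r)/4$. Let $F$ consist of the nodes that draw from the other side of the partition $(W,W^c)$ with probability at least $\beta/2$. Then $m(F)\le4Q/\beta\le qM(r)$, so $F$ is admissible and does not contain all of $W$. Also $|F\setminus W|\le2rL/\beta<N-r$, so $F$ does not contain all of $W^c$.

Give opinion $1$ to $W$ and opinion $0$ to $W^c$. Let the adversary answer every node with that node's own initial opinion. With probability at least $1-NTe^{-k\beta^2/2}\ge1/2$, every honest node has fewer than $\beta k$ draws from the other side in every round. Then no honest opinion ever changes, which contradicts security.

Hence $M(Rr)\ge(1+\beta q/4)M(r)$ whenever $Rr\le N$. With $d=\lceil4/(\beta q)\rceil$, it follows that for every $r$ either $R^dr>N$ or $M(R^dr)\ge2M(r)$. Taking $r=\kappa(x)$ gives $K\le R^d$. \qed
\end{proof}

The quorum used in Theorem \ref{thm:shell} satisfies the assumption of Theorem \ref{thm:necessary}. With (\ref{eq:load}) we obtain the following characterization.

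\begin{corollary}
Fix $0<q<\min\{\beta,1-2\beta\}$ and a sequence of weight vectors. Among the fair and $q$-secure protocols FPC$(P)$ with $k\ge2\beta^{-2}\ln(2NT)$, a bounded query rate is achievable if and only if $K$ is bounded. A load polylogarithmic in $N$ is achievable if and only if $K$ is polylogarithmic in $N$.
\end{corollary}

Fairness is essential here. Let $\lceil\sqrt N\rceil$ nodes share half of the weight equally, and let the others share the rest equally. Then $K\ge N/\lceil\sqrt N\rceil$, so the fair protocols of the corollary have polynomial load. If instead everybody samples uniformly from the light nodes, the query rate is bounded, and Lemma \ref{lem:criterion} applies with $n=1$ for $\beta=1/3$ and $q<1/6$.

\section{Scalability and message complexity}\label{sec:load}
Under the Zipf law with $s=1$, the constant $K$ has order $\sqrt N$, and Section \ref{sec:weights} does not identify the exponent of the load. On a logarithmic scale of ranks this weight is spread uniformly, so the nodes of rank above $N^{1-2q}$ hold about $2q$. We show that the light nodes must hear from beyond this rank, and that a little beyond is enough.

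\subsection{A lower bound for all protocols}
The next theorem assumes neither fairness nor that the protocol is a voting protocol.

\begin{theorem}\label{thm:lower}
Let $r,z\ge1$ with $r+z\le N$, and let $Z$ be the set of the $z$ lightest nodes. If
\begin{equation}\label{eq:tail}
1-M(r)+m_{r+1}+m(Z)\le2q,
\end{equation}
then every $q$-secure protocol has load $D\ge z/(8r)$.
\end{theorem}
\begin{proof}
Let $W=[1,r]$. Split the nodes outside $W\cup Z$ into sets $F_0,F_1$, by adding them one at a time to the set of smaller weight. The two weights differ by at most $m_{r+1}$, so (\ref{eq:tail}) gives $m(F_c\cup Z)\le q$ for $c=0,1$.

For $\sigma\in\{0,1\}^Z$, consider an auxiliary system with two copies $W^0,W^1$ of the nodes in $W$ and one copy of every other node. \emph{Side $c$} consists of $W^c$, $F_c$ and the nodes $j\in Z$ with $\sigma_j=c$. The nodes of $W^c\cup F_c$ have initial opinion $c$, and all nodes of $Z$ have initial opinion $0$. Every node follows the protocol, with the same common random numbers. Messages are routed as follows:
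\begin{itemize}
\item a message between two nodes outside $W$ is delivered as usual;
\item a message from side $c$ that is addressed to $W$ goes to the copy $W^c$;
\item a message from $W^c$ to a node outside $W$ is delivered if that node is on side $c$, and is dropped otherwise.
\end{itemize}
For side $c$, this is a run of the real protocol in which side $c$ is honest. The adversary controls the nodes outside $W$ on side $1-c$, and simulates $W^{1-c}$ internally. It can do so because $W^{1-c}$ receives messages only from side $1-c$, and there are no signatures to forge. Thus all of side $c$ agrees with probability at least $7/8$.

We may also regard all of $F_{1-c}\cup Z$ as adversarial. All honest nodes then start with $c$, so $W^c$ decides on $c$ with probability at least $7/8$. Consequently, each $j\in Z$ decides on $\sigma_j$ with probability at least $3/4$.

Call $j\in Z$ \emph{contacted} if it ever sends a message to $W^{\sigma_j}$ or receives one from it. Such a message passes between honest nodes in the run seen by side $\sigma_j$. The expected number of contacted nodes is therefore at most $2rD$.

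Fix $j$, all random numbers, and all coordinates of $\sigma$ except $\sigma_j$. The runs with $\sigma_j=0$ and $\sigma_j=1$ coincide until $j$ addresses a message to $W$, or one of $W^0,W^1$ addresses a message to $j$. If this happens, $j$ is contacted in at least one of the two runs. If not, $j$ behaves identically in both, and decides on $\sigma_j$ in at most one. For a uniformly random $\sigma$ we conclude that
\[
\tfrac34\le\mathbb P(j\text{ decides on }\sigma_j)\le\tfrac12+\mathbb P(j\text{ is contacted}).
\]
Summing over $Z$ gives $z/4\le2rD$. \qed
\end{proof}

\subsection{The band scheme}
Fix $\lambda>0$. Write $i\sim j$ if the nodes strictly between $i$ and $j$ have total weight less than $\lambda$. The \emph{view} of $i$ is the interval $V_i=\{j:j\sim i\}$, which contains $i$.

\begin{definition}[Band scheme]
The \emph{band scheme} of width $\lambda$ has $P(i,j)=m_j/2$ for $j\in V_i\setminus\{i\}$ and $P(i,j)=0$ for $j\notin V_i$. The remaining mass, which is at least $1/2$, is put on $P(i,i)$.
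\end{definition}

The scheme is fair because $m_iP(i,j)=m_jP(j,i)$. For security we must exclude that the honest nodes fall into two camps, neither of which hears enough of the other.

Fix $F$ with $m(F)\le q$ and write $\mu(S)=m(S\cap H)$. A nonempty set $X\subseteq H$ is \emph{$b$-cohesive} if $\mu(V_i\setminus X)<b$ for all $i\in X$. Let $V_i^+=V_i\cap(i,N]$ and $V_i^-=V_i\cap[1,i)$. We call $V_i^+$ \emph{truncated} if it equals $(i,N]$, and $V_i^-$ truncated if it equals $[1,i)$. A half-view that is not truncated has weight at least $\lambda$, and hence $\mu$-measure at least $\lambda-q$.

\begin{lemma}\label{lem:band}
Let $b>0$ satisfy
\begin{equation}\label{eq:band}
2b+q\le1,\qquad \lambda\ge b+q,\qquad 2\lambda\ge5b+3q-1 .
\end{equation}
Then any two $b$-cohesive sets intersect.
\end{lemma}
\begin{proof}
We first show that an interval $J$ that misses a $b$-cohesive set $X$ has $\mu(J)<b$. We may take $J$ nonempty and maximal. It is then adjacent to some $i\in X$, say on the right of $i$. If $V_i^+$ were a proper subset of $J$, it would not be truncated, and $\mu(V_i\setminus X)\ge\lambda-q\ge b$ would follow. So $J\subseteq V_i^+$, and $\mu(J)\le\mu(V_i\setminus X)<b$.

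Now suppose that $X$ and $Y$ are disjoint and $b$-cohesive. Put $w=\max\{0,2b+q-\lambda\}$ and
\[
J=\{l:\mu([1,l])\ge w\text{ and }\mu([l,N])\ge w\}.
\]
This is an interval, and $\mu(J)\ge1-q-2w\ge b$ by (\ref{eq:band}). It therefore meets both $X$ and $Y$. After exchanging the names of $X$ and $Y$ if necessary, we find $i<j$ in $J$ with $i\in X$, $j\in Y$, and no node of $X\cup Y$ between them.

By the first paragraph, $m((i,j))<b+q\le\lambda$, so $i\sim j$. It follows that $V_i^+\cup V_j^-\subseteq V_i\cap V_j$ and $V_i^+\cap V_j^-=(i,j)$. Every node lies outside at least one of $X,Y$, and the nodes of $(i,j)$ lie outside both. Hence
\begin{equation}\label{eq:two}
\mu(V_i^+)+\mu(V_j^-)\le\mu(V_i\setminus X)+\mu(V_j\setminus Y)<2b .
\end{equation}
We distinguish three cases.
\begin{itemize}
\item If neither $V_i^+$ nor $V_j^-$ is truncated, the left side of (\ref{eq:two}) is at least $2(\lambda-q)\ge2b$.
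\item If both are truncated, they cover all nodes, and it is at least $1-q\ge2b$.
\item If exactly one is truncated, that one contains $[j,N]$ or $[1,i]$, and so has $\mu$-measure at least $w$. The left side is then at least $w+\lambda-q\ge2b$.
\end{itemize}
Each case contradicts (\ref{eq:two}). \qed
\end{proof}

\begin{theorem}\label{thm:band}
Let $0<q<1/3$ and $\lambda>\max\{2q,4q-1/2\}$. There is $\beta=\beta(q,\lambda)$ such that, for every weight vector, FPC with the band scheme of width $\lambda$ is fair and $q$-secure with $T=O(1)$ and $k=O(\log N)$. The implicit constants do not depend on the weights.
\end{theorem}
\begin{proof}
Choose $\delta>0$ so small that $b=q+8\delta$ satisfies (\ref{eq:band}), and set $\beta=q/2+\delta$. Condition (a) of Lemma \ref{lem:criterion} holds, since $P(i,F)\le q/2$ for honest $i$. As $P(i,i)\ge1/2>\beta+2\delta$, we have
\[
\Psi(S)=S\cup\{i\in H:m(V_i\cap S)\ge q+6\delta\}.
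\]
Let $H=A\cup B$ be a partition, and put $A_t=\Psi^t(A)$, $B_t=\Psi^t(B)$ and $n=\lceil1/\delta\rceil$. Both sequences increase, and $m(A_t)+m(B_t)\le2$. So there is $t<n$ with
\[
m(A_{t+1}\setminus A_t)+m(B_{t+1}\setminus B_t)\le2\delta .
\]
The sets $X=H\setminus A_{t+1}$ and $Y=H\setminus B_{t+1}$ are disjoint. For $i\in X$,
\[
\mu(V_i\setminus X)=m(V_i\cap A_{t+1})\le m(V_i\cap A_t)+2\delta<q+8\delta=b,
\]
and the same holds for $Y$. By Lemma \ref{lem:band}, one of $X,Y$ is empty. This is condition (b). \qed
\end{proof}

\subsection{Skipping rounds}
For $q\le1/4$, Theorem \ref{thm:band} allows every width $\lambda>2q$. To reach the same width for larger $q$, we let each node also listen to all lighter nodes. This destroys the symmetry, and we restore fairness by slowing some nodes down.

Let $V_i'=V_i\cup(i,N]$, and define $P'$ like the band scheme with $V_i'$ in place of $V_i$. Given numbers $\theta_i\in(0,1]$, we use a second sequence of common random numbers $U_t'$, independent and uniform on $[0,1]$. Node $i$ performs round $t$ of FPC$(P')$ if $U_t'\le\theta_i$. Otherwise it sends no queries and keeps its opinion, exactly as if it had drawn itself $k$ times. We call this \emph{FPC with pauses}. The expected share of $j$ in the sample of $i$ is the $(i,j)$ entry of
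\[
\widetilde P=I+\mathrm{diag}(\theta)(P'-I),
\]
so fairness means $m\widetilde P=m$.

\begin{theorem}\label{thm:pause}
Let $0<q<1/3$ and $2q<\lambda<1$. There is $\beta=\beta(q,\lambda)$ such that, for every weight vector and suitable $\theta_i$, FPC with pauses is fair and $q$-secure with $T=O(1)$ and $k=O(\log N)$. The implicit constants do not depend on the weights.
\end{theorem}
\begin{proof}
Choose $\delta>0$ such that $b=q+8\delta$ satisfies the first two inequalities in (\ref{eq:band}), and set $\beta=q/2+\delta$. Let $X$ be $b$-cohesive for the views $V_i'$, and let $i=\min X$. Then $V_i^-$ is truncated, since otherwise $\mu(V_i'\setminus X)\ge\lambda-q\ge b$. So $V_i'$ contains all nodes, and $\mu(H\setminus X)<b$. As $\mu(H)\ge2b$, any two such sets intersect. The proof of Theorem \ref{thm:band} now shows that $P'$ satisfies conditions (a) and (b) with $n=\lceil1/\delta\rceil$.

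The matrix $P'$ is irreducible, because $i\sim i+1$. Let $\pi$ be its stationary distribution and let $j^+=\max V_j$. The nodes $i$ with $j\in V_i'$ form the interval $[1,j^+]$, so the balance equation at $j$ reads
\[
\pi_j\,m(V_j')=m_j\,\pi([1,j^+]).
\]
Since $\lambda\le m(V_j')\le1$, we obtain
\begin{equation}\label{eq:pi}
\pi([1,j^+])\le\pi_j/m_j\le1/\lambda .
\end{equation}
Set $\theta_j=\lambda\pi_j/m_j\le1$. Then $m\widetilde P-m=\lambda\pi(P'-I)=0$, so the protocol is fair.

To bound $\theta_j$ from below, put $\Pi(x)=\pi([1,\kappa(\min\{x,1\})])$. Let $\lambda/2\le x\le1$, and consider the nodes $j\le\kappa(x)$ with $M(j)>x-\lambda/2$. They have total weight at least $\lambda/2$, and each satisfies $j^+\ge\kappa(\min\{x+\lambda/2,1\})$. By (\ref{eq:pi}),
\[
\Pi(x)\ge\tfrac\lambda2\,\Pi(x+\lambda/2).
\]
Since $\Pi(x)=1$ for $x\ge1$, this gives $\Pi(\lambda/2)\ge(\lambda/2)^{\lceil2/\lambda\rceil}$. Every node has $j^+\ge\kappa(\lambda/2)$. Using (\ref{eq:pi}) again, $\theta_j\ge\theta_*=\lambda(\lambda/2)^{\lceil2/\lambda\rceil}$ for all $j$.

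Finally, repeat the proof of Lemma \ref{lem:criterion}, requiring in addition that $U_t'\le\theta_*$ throughout a favorable block. Nobody pauses in such a block, and it has conditional probability at least $(\theta_*\delta)^n$. Pauses preserve unanimity. The conclusion thus holds with $(\theta_*\delta)^{-n}$ in place of $\delta^{-n}$ in the formula for $T$. \qed
\end{proof}

\subsection{The Zipf law}
We now take $m_j=j^{-s}/h_N$, where $h_r=\sum_{j\le r}j^{-s}$.

\begin{theorem}\label{thm:zipf}
Fix $0<q<1/3$ and $s\ge0$, and let $N\to\infty$.
\begin{enumerate}
\item If $s<1$, there is a fair $q$-secure FPC$(P)$ with load $O(\log N)$.
\item If $s=1$, every $q$-secure protocol has load $\Omega(N^{2q})$. For every $\lambda>2q$, load $O(N^\lambda)$ is attained by a fair $q$-secure FPC$(P)$ if $q\le1/4$, and by a fair $q$-secure FPC with pauses if $q>1/4$.
\item If $s>1$, every $q$-secure protocol has load $\Omega(N)$, and there is a fair $q$-secure FPC$(P)$ with load $O(N)$.
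\end{enumerate}
All these upper bounds use $O(1)$ rounds.
\end{theorem}
\begin{proof}
Let $s<1$. Since $r^{1-s}\le h_r\le r^{1-s}/(1-s)$, we have
\[
M(Rr)\ge(1-s)R^{1-s}M(r)\qquad\text{whenever }Rr\le N .
\]
Hence $K\le\lceil(2/(1-s))^{1/(1-s)}\rceil$. Apply Theorem \ref{thm:shell} with $\beta=1/3$, and then (\ref{eq:load}).

Let $s=1$, so that $\ln N\le h_N\le\ln(eN)$. For the lower bound take $z=\lfloor N/2\rfloor$ and $r=\lceil e^2N^{1-2q}\rceil$. Then $r+z\le N$ for large $N$. Both $m_{r+1}$ and $m(Z)$ are at most $1/h_N$, and
\[
1-M(r)\le\frac{\ln(N/r)}{h_N}\le\frac{2q\ln N-2}{h_N}.
\]
So (\ref{eq:tail}) holds, and Theorem \ref{thm:lower} gives $D=\Omega(N^{2q})$.

For the upper bound we may assume $\lambda<1$, and we use Theorem \ref{thm:band} or Theorem \ref{thm:pause}. In both schemes only the nodes $i\le j^+=\max V_j$ can draw $j$. If $j^+>j$, then
\[
\ln\frac{j^+}{j+1}\le h_{j^+-1}-h_j<\lambda h_N\le\lambda\ln(eN).
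\]
Thus $j^+\le2j(eN)^\lambda$ for every $j$, and the query rate is at most
\begin{equation}\label{eq:rate}
\max_j\, j^+m_j/2\le(eN)^\lambda/h_N .
\end{equation}
Pauses only remove messages, so in both cases (\ref{eq:load}) gives $D=O(N^\lambda)$.

Let $s>1$. There is a constant $r$ with $3(1-M(r))\le2q$ for all $N>r$. Theorem \ref{thm:lower} with $z=N-r$ gives $D=\Omega(N)$. The upper bound follows from Theorem \ref{thm:shell} with $\beta=1/3$ and the bound $4NT$ in (\ref{eq:load}). \qed
\end{proof}

\begin{remark}\label{rem:log}
For $s=1$ and $q\le1/4$, a different law of the thresholds narrows the gap to a logarithmic factor. Draw the threshold uniformly from $\{\beta,1-\beta\}$ and keep it for a whole block of $n$ rounds. A block in Lemma \ref{lem:criterion} is then favorable with probability at least $1/2$, so $T=O(n)$ suffices. In the proof of Theorem \ref{thm:band} take $\delta=1/\ln N$ and $\lambda=2q+20\delta$, which satisfy (\ref{eq:band}) for large $N$. Then $T=O(\log N)$ and $k=O(\log^3N)$, and (\ref{eq:load}) and (\ref{eq:rate}) give $D=O(N^{2q}\log^3N)$.
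\end{remark}

\section{Discussion}\label{sec:discussion}
Under a Zipf law with $s<1$, the congestion of heavy nodes can be removed by changing the sampling alone. For $s>1$ it cannot be removed in our model. At $s=1$ the exponent of the least load is twice the adversarial weight to be tolerated. The value $\sqrt N$ of \cite{fair} corresponds to $q=1/4$.

These statements are asymptotic. With uniform thresholds, our bound on the number of rounds of the band scheme is constant in $N$ but grows very quickly as $\lambda$ approaches $2q$. Remark \ref{rem:log} avoids this by changing the thresholds. Our definition of security prescribes the outcome only when the honest nodes start unanimous, whereas \cite{fpc} also treats initial supermajorities. The security and fairness of our schemes hold for every weight vector, so they survive when participants split or merge their nodes. The load bounds, however, depend on the resulting distribution.

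One case is settled only with an extension of the protocol. For $s=1$ and $1/4<q<1/3$, we reach the exponent $2q$ using pauses. Without them, Theorems \ref{thm:lower} and \ref{thm:band} and the bound (\ref{eq:rate}) place the optimal exponent of a fair FPC$(P)$ between $2q$ and $4q-1/2$. We do not know its exact value.

\end{document}
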